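\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{tikz}
\usetikzlibrary{arrows.meta}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\val}[1]{\mathbf{#1}}
\newcommand{\effect}{P_{\mathbf{x}}(\mathbf{y})}
\newcommand{\An}{\mathrm{An}}

\title{Justifying the Pruning of Causal Graphs by Shortcuts}
\author{Claude}
\date{Autonomous unpublished manuscript}

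\begin{document}
\maketitle

\begin{abstract}
An expression for a causal effect often becomes simpler when some variables are removed from the graph before identification. Tikka and Karvanen showed that the variables which reach the response only through the treatment can be removed, provided that the remaining subgraph coincides with the latent projection. We give a short proof of this theorem that involves no computation with probabilities. Under the projection condition, every excursion of an open walk into the removed set can be replaced by a single edge. A do-calculus derivation in the pruned graph is therefore, step for step, a derivation in the original graph. The same argument covers the removal of non-ancestors and of sets attached to the graph through one vertex.
\end{abstract}

\section{Introduction} \label{sect:intro}

In a probabilistic causal model \citep{pearl09}, each observed variable is a function of its direct causes, and an intervention replaces some of these functions by constants. To identify a causal effect $\effect$ is to express it through the observed distribution, using the graph of the model. Do-calculus \citep{pearl95} produces such an expression whenever one exists \citep{huang06,shpitser06}, and the ID algorithm of \citet{shpitser06} finds it automatically.

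The resulting expression may contain variables that are not needed. \citet{tikka18} proposed to remove them from the graph, an operation that they call pruning. Their main result, Theorem~9, concerns the set $\bZ$ of vertices that are connected to $\bY$ only through $\bX$. It states that the removal of $\bZ$ leaves the causal effect unchanged if deleting $\bZ$ and making $\bZ$ latent give the same graph. Their proof adds an intervention on $\bZ$ by the third rule of do-calculus, divides the unobserved variables into three classes and sums two of them out of the truncated factorization. It then invokes the theorem of \citet{verma93} on latent projections to pass to the smaller graph.

\citet[Theorem~8]{tabell26} use a similar computation for pruning with several data sources. Their hypotheses require that $\bZ$ contains no descendant of $\bX$ and that the children in $\bX$ of any one member of $\bZ$ share an unobserved parent. Another route to the theorem goes through the general theory of marginalization. One first eliminates $\bZ$ from the model by substitution \citep{evans16,bongers21,zhao26}. The result need not be semi-Markovian, so one then appeals to identification theory for a wider class of models \citep{richardson23}.

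In this paper we transfer the derivation from the pruned graph to the original graph, which makes it unnecessary to marginalize the model. The proof needs no factorization and no classification of the unobserved variables. The only result on causal models that it quotes is the soundness of do-calculus, on which the original proof also relies. The ingredients are known. Replacing the latent stretches of a walk by edges is the idea behind Verma's theorem \citep[see also][]{koster02,forre17}, and we prove the form that we need. The principle that a derivation can be reused in any graph where its separation statements hold is developed by \citet{tikka26}. Our contribution is the reduction of the pruning theorem to these two observations.

As an introductory example, consider the effect of $\bX=\{X_1,X_2,X_3\}$ on $Y$ in the graph $G$ of Figure~\ref{fig:intro}. In the pruned graph $G'$, do-calculus gives the front-door formula
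\begin{equation} \label{eq:frontdoor}
  P_{\val{x}}(y)=\sum_{w}P(w\mid\val{x})\sum_{\val{x}'}P(y\mid\val{x}',w)P(\val{x}').
\end{equation}
A step of its derivation could fail in $G$ only if $Z$ created a new connection. But every passage $X_i\leftarrow Z\rightarrow X_j$ can be replaced by the edge $X_i\leftrightarrow X_j$, which has the same arrowheads and is already present in $G'$. So the derivation is valid in $G$ as it stands.

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=Latex,semithick]
\begin{scope}
  \node (z) at (-1.9,0) {$Z$};
  \node (a) at (0,1.5) {$X_1$};
  \node (b) at (0,0) {$X_2$};
  \node (c) at (0,-1.5) {$X_3$};
  \node (w) at (1.7,0) {$W$};
  \node (y) at (3.2,0) {$Y$};
  \foreach \v in {a,b,c} {\draw[->] (z) -- (\v); \draw[->] (\v) -- (w);}
  \draw[->] (w) -- (y);
  \draw[<->,dashed] (a) -- (b);
  \draw[<->,dashed] (b) -- (c);
  \draw[<->,dashed] (a) to[bend right=32] (c);
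  \draw[<->,dashed] (a) to[bend left=30] (y);
  \node at (0.7,-2.3) {(a) Graph $G$.};
\end{scope}
\begin{scope}[xshift=6.3cm]
  \node (a2) at (0,1.5) {$X_1$};
  \node (b2) at (0,0) {$X_2$};
  \node (c2) at (0,-1.5) {$X_3$};
  \node (w2) at (1.7,0) {$W$};
  \node (y2) at (3.2,0) {$Y$};
  \foreach \v in {a2,b2,c2} {\draw[->] (\v) -- (w2);}
  \draw[->] (w2) -- (y2);
  \draw[<->,dashed] (a2) -- (b2);
  \draw[<->,dashed] (b2) -- (c2);
  \draw[<->,dashed] (a2) to[bend right=32] (c2);
  \draw[<->,dashed] (a2) to[bend left=30] (y2);
  \node at (1.3,-2.3) {(b) Pruned graph $G'$.};
\end{scope}
\end{tikzpicture}
\caption{A graph in which deleting $Z$ and making $Z$ latent have the same result.}
\label{fig:intro}
\end{figure}

Section~\ref{sect:definitions} fixes the terminology for graphs and models, and Section~\ref{sect:calculus} recalls do-calculus. The theorem is proved in Section~\ref{sect:pruning}, where we also treat other removal criteria. In Section~\ref{sect:example} we return to the example and show that the pruned distribution may have no semi-Markovian model in the pruned graph. Section~\ref{sect:discussion} discusses the scope of the argument.

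\section{Definitions} \label{sect:definitions}

Our notation follows \citet{tikka18}. A \emph{semi-Markovian graph} (SMG) $G$ has a finite vertex set $\bV$, directed and bidirected edges, and no directed cycle. Each end of an edge carries a \emph{mark}, which is an arrowhead or a tail. We write $G[\bW]$ for the subgraph induced by $\bW$, and $\An(\bW)_G$ for $\bW$ together with its ancestors. Deleting every edge that has an arrowhead in $\bS$ or a tail in $\bT$ gives the graph $G_{\overline{\bS},\underline{\bT}}$.

\begin{definition}[semi-Markovian model]
A \emph{semi-Markovian model} for $G$ consists of mutually independent unobserved variables $\bU$ and, for each $V\in\bV$, a function $f_V$ that determines $V$ from its parents in $G$ and some members of $\bU$. Each member of $\bU$ enters at most two functions, and it enters two functions $f_A$ and $f_B$ only if $G$ contains $A\leftrightarrow B$.
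\end{definition}

A function may ignore some of its arguments. The distribution of $\bV$ is denoted by $P$. For disjoint sets $\bX$ and $\bY$, the \emph{causal effect} $\effect$ is the distribution of $\bY$ after the functions of $\bX$ have been replaced by the constants $\val{x}$. It is \emph{identifiable} in $G$ if all semi-Markovian models for $G$ with the same positive $P$ agree on it.

A \emph{walk} is a sequence of consecutive edges, each traversed in either direction, and a \emph{path} is a walk that repeats no vertex. As in \citet{zhao26}, a walk may use a loop $V\leftrightarrow V$ at any vertex, which represents a trip to the error term of $V$ and back. An interior visit to a vertex is a \emph{collider} if both marks at that visit are arrowheads.

\begin{definition}[latent projection] \label{def:projection}
Let $\bV'=\bV\setminus\bZ$. The \emph{latent projection} $L(G,\bV')$ is the SMG on $\bV'$ in which distinct vertices $A$ and $B$ are joined by an edge with given marks exactly when $G$ has a collider-free path from $A$ to $B$ with these end marks and with its interior in $\bZ$.
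\end{definition}

Every collider-free \emph{walk} from $A\in\bV'$ to $B\in\bV'$ with its interior in $\bZ$ has a \emph{shortcut}, by which we mean an edge of $L(G,\bV')$ or a loop with the same endpoints and end marks. Indeed, such a walk is either a directed path, or it has arrowheads at both ends and consists of two directed paths that descend from one vertex or from one bidirected edge. In the second case we take the loop if $A=B$. If $A\neq B$, we obtain a path by cutting the two branches at their last common vertex, if they have one.

\begin{definition}[d-separation] \label{def:dsep}
A walk is \emph{open} given $\bC$ if its colliders are in $\bC$ and its other interior visits are outside $\bC$. For disjoint sets $\bA$, $\bB$ and $\bC$, we say that $\bC$ \emph{d-separates} $\bA$ and $\bB$ if no walk from $\bA$ to $\bB$ is open given $\bC$.
\end{definition}

This is the standard walk form of d-separation \citep{shachter98,koster02}. For readers who prefer the form with paths, Appendix~\ref{app:walks} verifies that the two agree.

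\section{Do-calculus} \label{sect:calculus}

Let $\bA$, $\bB$, $\bS$ and $\bW$ be disjoint sets of vertices. Each rule of do-calculus applies when $\bS\cup\bW$ d-separates $\bA$ and $\bB$ in the graph listed with it:
\begin{enumerate}
\item $P_{\val{s}}(\val{a}\mid\val{b},\val{w})=P_{\val{s}}(\val{a}\mid\val{w})$, with the graph $G_{\overline{\bS}}$.
\item $P_{\val{s},\val{b}}(\val{a}\mid\val{w})=P_{\val{s}}(\val{a}\mid\val{b},\val{w})$, with the graph $G_{\overline{\bS},\underline{\bB}}$.
\item $P_{\val{s},\val{b}}(\val{a}\mid\val{w})=P_{\val{s}}(\val{a}\mid\val{w})$, with the graph $G_{\overline{\bS\cup\bB(\bW)}}$, where $\bB(\bW)=\bB\setminus\An(\bW)_{G_{\overline{\bS}}}$.
\end{enumerate}

\begin{definition}[derivation]
A \emph{derivation} of $\effect$ in $G$ is a chain of equalities, involving only variables of $G$, that leads from $\effect$ to an expression without interventions. Each step uses probability calculus or a rule of do-calculus that applies in $G$.
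\end{definition}

Do-calculus is \emph{sound}: every equality of a derivation in $G$ is true in every semi-Markovian model for $G$ \citep{pearl95}. As usual, we assume that the conditional probabilities involved are defined. Do-calculus is also \emph{complete}: if $\effect$ is identifiable in $G$, then the ID algorithm returns an expression for it, and this expression has a derivation in $G$ \citep{huang06,shpitser06}. Among the proofs below, only that of Corollary~\ref{cor:removal} uses completeness.

\section{Pruning by Shortcuts} \label{sect:pruning}

Throughout this section $G$ is an SMG, $\bX$ and $\bY$ are disjoint sets of its vertices and $\bZ$ is the set to be removed. We write
\[
  \bV'=\bV\setminus\bZ,\qquad G'=G[\bV'],\qquad P'=P(\bV').
\]
We begin with a lemma on graphs, which holds for an arbitrary set $\bZ$.

\begin{lemma} \label{lem:shortcut}
If $G'=L(G,\bV')$, then every derivation in $G'$ is a derivation in $G$.
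\end{lemma}

\begin{proof}
For $\bS,\bT\subseteq\bV'$, let $H=G_{\overline{\bS},\underline{\bT}}$ and $H'=G'_{\overline{\bS},\underline{\bT}}$. Take a walk in $H$ with its endpoints in $\bV'$ and no collider in $\bZ$. Each of its excursions into $\bZ$, from one visit to $\bV'$ to the next, has a shortcut in $L(G,\bV')=G'$. The shortcut survives in $H'$, because edges are deleted according to their marks and the same two marks survived in $H$. Taking all the shortcuts gives a walk in $H'$ with unchanged marks at every visit to $\bV'$.

Under this operation a directed path stays directed. As $H'$ is a subgraph of $H$, the two graphs have the same ancestral relations on $\bV'$, so the set $\bB(\bW)$ of rule~3 is the same for $G$ and $G'$. A walk that is open given $\bC\subseteq\bV'$ has no collider in $\bZ$, and it stays open. Hence d-separation in $H'$ implies d-separation in $H$, and every rule that applies in $G'$ applies in $G$.
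\end{proof}

We can now prove the pruning theorem. A causal effect can be obtained in $G'$ from the mechanisms of the remaining variables, whether or not it is identifiable, or from an expression in $P'$. The statement covers both meanings.

\begin{theorem}[{\citealp[Theorem~9]{tikka18}}] \label{thm:main}
Let $M$ be a semi-Markovian model for $G$, and let $\bZ$ consist of the vertices outside $\bX$ from which every path to $\bY$ meets $\bX$. If $G'=L(G,\bV')$, then the effect of $\bX$ on $\bY$ obtained from $P'$ in $G'$ equals $\effect$. More precisely:
\begin{enumerate}
\item The functions of $\bV'\setminus\bX$ have no arguments in $\bZ$. Every model on $\bV'$ that keeps these functions and the distribution of their unobserved arguments has the causal effect $\effect$.
\item Every expression derived for the effect in $G'$ takes the value $\effect$ at $P'$.
\end{enumerate}
\end{theorem}

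\begin{proof}
A vertex of $\bV'\setminus\bX$ is connected to $\bY$ by a path that avoids $\bX$. The same is then true of its parents outside $\bX$, so it has no parent in $\bZ$. Once $\bX$ is set to $\val{x}$, the functions of $\bV'\setminus\bX$ therefore determine $\bY$ from their unobserved arguments, in the same way in both models. This proves the first claim.

By Lemma~\ref{lem:shortcut}, an expression derived in $G'$ is also derived in $G$, so by soundness its value at $P$ is $\effect$. It mentions only variables of $\bV'$, so this is also its value at $P'$.
\end{proof}

The first claim is the equality computed in the original proof, since the truncated factorization in $G'$ is built from exactly the functions and distributions that are kept. The second claim is the one needed when the ID algorithm is run on $P'$ and $G'$. Its proof did not use the definition of $\bZ$, and it extends to other sets as follows.

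\begin{corollary} \label{cor:removal}
Let $\bZ$ be any set disjoint from $\bY$ such that $G'=L(G,\bV')$ and every directed path from $\bX\cap\bZ$ to $\bY$ meets $\bX'=\bX\setminus\bZ$. Then every expression derived for $P_{\val{x}'}(\val{y})$ in $G'$ takes the value $\effect$ at $P'$. Moreover, $\effect$ is identifiable in $G$ if and only if $P_{\val{x}'}(\val{y})$ is identifiable in $G'$.
\end{corollary}

\begin{proof}
Once $\bX'$ is fixed, no member of $\bX\cap\bZ$ is used in determining $\bY$. Thus $\effect=P_{\val{x}'}(\val{y})$ in every model for $G$, and the first claim follows from Lemma~\ref{lem:shortcut} and soundness. By completeness, identifiability in $G'$ then implies identifiability in $G$. Conversely, take two models for $G'$ with the same positive distribution and different effects. Add the members of $\bZ$ to both as independent fair coins that all other functions ignore. This gives two such models for $G$.
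\end{proof}

The corollary justifies the use of the pruned graph under three further criteria of \citet{tikka18}.
\begin{enumerate}
\item In their Lemma~8, due to \citet{shpitser06}, $\bZ=\bV\setminus\An(\bY)_G$. No directed edge leads from $\bZ$ to $\bV'$. So there is no directed path from $\bZ$ to $\bY$, every excursion into $\bZ$ has a collider, and $G'=L(G,\bV')$.
\item Their Corollaries~10 and~11 assume $G'=L(G,\bV')$ and let $\bZ$ meet $\bX$. In the former, a subset of $\bX'$ intercepts all paths from $\bZ$ to $\bY$. In the latter, $\bZ$ is disconnected from $\bY$ in $G_{\overline{\bX}}$, so the last member of $\bX$ on a directed path to $\bY$ lies in $\bX'$.
\item In their Theorem~12, $\bZ$ is disjoint from $\bX\cup\bY$ and has a single neighbor in $\bV'$. Every excursion into $\bZ$ starts and ends at this neighbor, so $G'=L(G,\bV')$.
\end{enumerate}

The projection condition is also necessary for the rules of do-calculus to transfer.

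\begin{proposition} \label{prop:converse}
If $G'\neq L(G,\bV')$, then some instance of a rule of do-calculus applies in $G'$ but not in $G$.
\end{proposition}

\begin{proof}
Take an edge of $L(G,\bV')$ between $A$ and $B$ that is missing from $G'$, and let $\bS=\bV'\setminus\{A,B\}$ and $\bW=\emptyset$. If the edge is $B\rightarrow A$, use rule~3. If it is $A\leftrightarrow B$, name the vertices so that $A$ is not a parent of $B$, and use rule~2. In the graph that the rule forms from $G'$, the vertices $A$ and $B$ are not adjacent, and a walk is blocked at its first visit to $\bS$. In the graph formed from $G$, the path that defines the missing edge survives and is open.
\end{proof}

\section{Example on the Pruned Distribution} \label{sect:example}

The first claim of Theorem~\ref{thm:main} leaves the functions of $\bX$ free. They can be chosen so that the observed distribution is exactly $P'$: substitute the functions of $\bZ$ into them until no member of $\bZ$ remains \citep{evans16,bongers21}. The resulting model needs no edge outside $G'$. A new observed argument arrives along a directed path through $\bZ$, a newly shared unobserved argument gives a collider-free walk through $\bZ$ with arrowheads at both ends, and both have shortcuts. However, an unobserved variable may now enter more than two functions.

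This cannot be avoided, because pairwise common causes cannot imitate a common cause of three variables \citep{fritz12,steudel15,evans16}. We verify this known fact in the graph $G$ of Figure~\ref{fig:intro}, which satisfies the hypotheses of Theorem~\ref{thm:main}. Let $Z$ be a fair coin, and let each $X_i$ be a copy of $Z$ that is flipped independently with probability $1/30$. Choose the functions of $W$ and $Y$ so that $P$ is positive. Each $X_i$ is fair, and $X_1=X_2=X_3$ with probability at least $9/10$.

Suppose that a semi-Markovian model for $G'$ has the distribution $P'$. Each $X_i$ is then a function of $\bU$, and no member of $\bU$ enters all three functions. We can thus split $\bU$ into three independent blocks such that $X_i$ does not use block $i$. Start from $\bU^0=\bU$ and, for $i=1,2,3$, obtain $\bU^i$ from $\bU^{i-1}$ by drawing block $i$ afresh. Every $\bU^i$ has the distribution of $\bU$, and $X_i(\bU^i)=X_i(\bU^{i-1})$. With probability at least $6/10$ we have $X_1=X_2=X_3$ at all four points, and then $X_1(\bU^0)=X_1(\bU^3)$. But $\bU^0$ and $\bU^3$ are independent, so this equality has probability $1/2$, a contradiction.

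Hence no semi-Markovian model for $G'$ has the distribution $P'$, and the soundness of do-calculus for such models says nothing about the value of \eqref{eq:frontdoor} at $P'$. Theorem~\ref{thm:main} shows that the value is nevertheless correct, because its proof applies soundness only in $G$.

\section{Discussion} \label{sect:discussion}

We have shown that the two hypotheses of the pruning theorem have separate roles. The interception of paths by $\bX$ ensures that the mechanisms which determine $\bY$ after the intervention do not mention $\bZ$. The equality of the subgraph and the latent projection ensures that derivations transfer. By Lemma~\ref{lem:shortcut} and Proposition~\ref{prop:converse}, it is exactly the condition under which every rule that applies in the pruned graph applies in the original one.

Since Lemma~\ref{lem:shortcut} refers only to graphs, it can be applied several times in succession without constructing models for the intermediate graphs. Its proof applies equally to derivations of conditional effects and to derivations from several observational or experimental distributions over $\bV'$.

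The second claim of Theorem~\ref{thm:main} concerns expressions that have a derivation, which include all outputs of the ID algorithm. Some restriction on the expression is necessary. An arbitrary function that gives the effect in all semi-Markovian models for $G'$ could be redefined at the distribution $P'$ of Section~\ref{sect:example} without losing this property.

\appendix

\section{Walks and Paths} \label{app:walks}

The path form of d-separation asks that there be no path from $\bA$ to $\bB$ with the following property: its non-colliders are outside $\bC$ and its colliders are in $\An(\bC)_G$. Given such a path, insert at each collider outside $\bC$ a detour along a shortest directed path to $\bC$ and back. The result is an open walk in the sense of Definition~\ref{def:dsep}.

Conversely, an open walk has the stated property. Take a shortest walk from $\bA$ to $\bB$ with this property, suppose that it visits $V$ twice, and delete the part between the two visits. Only the merged visit needs checking, and only if it is interior. If it is a non-collider, then so was one of the two visits, and $V\notin\bC$. If it is a collider, then the old walk entered the first visit through an arrowhead. From there it followed zero or more directed edges to a collider, since acyclicity prevents it from returning to $V$ without one. Thus $V\in\An(\bC)_G$. In both cases the shorter walk has the property, a contradiction. The shortest walk is therefore a path.

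\end{document}
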